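# Global convergence of limited-memory methods in quasi-product form without safeguarding the transformed steps

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Four limited-memory variable metric methods of Vlček and Lukšan are analysed under the Wolfe conditions, for functions that are bounded below and have a Lipschitz gradient. Three of them come from the Broyden class. For the two transformed variants, the safeguard on the transformed step required by the known convergence theorems is shown to be unnecessary. One of them keeps its safeguard on the transformed gradient difference, unless the update parameter is close enough to one. For the direct variant, which those theorems leave out, R-linear convergence on uniformly convex functions is proved for all bounded nonnegative parameters, including the DFP value.

For the transformed variants and for the method that uses the preceding vectors, uniform convexity is weakened to convexity, provided that the scaling factors are bounded. On uniformly convex functions with condition number $\kappa$, and with the original parameter ranges, these three methods need $O(\kappa^2\log(1/\varepsilon))$ iterations for each fixed memory size. No bound depends on the dimension.

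**Keywords:**
Unconstrained minimization, limited-memory methods, Broyden class, DFP update, global convergence, iteration complexity.

## 1 Introduction

In this report we strengthen the global convergence theorems for the limited-memory (LM) variable metric methods introduced by Vlček and Lukšan [11].

These methods minimize $f:\mathcal R^N\to\mathcal R$ by steps $x_{k+1}=x_k+s_k$, $s_k=-t_kH_kg_k$. Here $g_k=\nabla f(x_k)$, matrix $H_k$ is symmetric positive definite (SPD) and $t_k>0$ is any stepsize satisfying

$$f_{k+1}-f_k\le\varepsilon_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\varepsilon_2g_k^Ts_k, \tag{1.1}$$

where $f_k=f(x_k)$ and $0<\varepsilon_1<\varepsilon_2<1$. We often drop index $k$ and write $-$ for $k-1$. With $y_k=g_{k+1}-g_k$ we put

$$B=H^{-1},\quad a=y^THy,\quad b=s^Ty,\quad c=s^TBs,\quad q=c/b,\quad V=I-sy^T/b.$$

For $g\ne0$ we have $b>0$ by (1.1), and $b/a\le q$ by the Schwarz inequality. Further, $|x|_Y^2=x^TYx$, $\|\cdot\|$ is the spectral norm and $\preceq$ is the semidefinite order.

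The LM BFGS method [8] builds $H_k$ from a multiple of $I$ and the last $m$ couples $(s_j,y_j)$. Liu and Nocedal [5] proved its convergence on uniformly convex functions by bounding both $H_k$ and $B_k$. For a safeguarded version, Li [3] gives bounds independent of $N$ but exponential in $m$. Extensions to the Broyden class are described in [6], [10] and [11].

In Algorithms 4.1–4.3 of [11] the stored vectors contain $H_jy_j$. Thus $H_k$ depends on the whole past, and the argument of [5] does not bound it. Theorems 5.1 and 5.2 of [11] therefore assume that the transformed step obeys $|\hat s|\le\Delta|s|$, and Algorithm 4.1 is left without a theorem. All convergence theorems there assume uniform convexity.

For $f$ bounded below with a Lipschitz gradient we obtain the following improvements.

- The condition $|\hat s|\le\Delta|s|$ is removed for Algorithms 4.2 and 4.3, and the interval for the Broyden parameter $\eta$ is enlarged. The second safeguard of Algorithm 4.3 is removed when $m=1$ or $\eta$ is near one.
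- Algorithm 4.1 converges R-linearly on uniformly convex functions for every bounded sequence $\eta_k\ge0$. This includes the DFP value $\eta=0$, for which the full-memory method can fail on such functions [4].
- The results for Algorithms 4.2, 4.3 and 4.5 hold for merely convex functions if the scaling factors are bounded. In the uniformly convex case, with the parameter ranges of [11], their iteration bounds are quadratic in the condition number $\kappa$ for every $m$. The matrix bounds in [11] grow at least like $\kappa^m$.

We do not bound $H_k$ from above by a constant. Instead we construct auxiliary matrices that dominate $H_k$, and apply to them the determinant argument of Powell [9], which was extended to the Broyden class in [1]. The passage from the resulting estimates to rates follows the analysis of full BFGS by Ding, Jin, Yang and Zhou [2].

Section 2 treats the Broyden class updates and Section 3 the updates with preceding vectors. Section 4 states the algorithms and constructs the dominating matrices. Global convergence is proved in Section 5.

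## 2 The Broyden class updates as monotone maps

Once its vectors are stored, an update in quasi-product form is a map $T(X)=zz^T+WXW^T$ with fixed $z$ and $W$. Such maps and their compositions satisfy

$$T(X)\preceq T(X')\ \text{ if } X\preceq X',\qquad T(\theta X)\preceq\theta\,T(X)\ \text{ if }\theta\ge1. \tag{2.1}$$

We write $D_T(X)=\det T(X)/\det X$. For a sequence of maps, $T_{k,i}=T_{k-1}\circ\dots\circ T_i$, and $T_{k,k}$ is the identity. Two types of map will occur:

$$T[u,v](X)=uu^T+(I-uv^T)X(I-vu^T), \tag{2.2}$$

$$T^D(X)=ss^T/b+(I-wy^T)X(I-yw^T),\qquad w^Ty=1. \tag{2.3}$$

**Lemma 2.1.** *Let $X$ be SPD and $Y=X^{-1}$. Then matrices (2.2) and (2.3) are SPD. For $T=T[u,v]$,*

$$x^TT(X)^{-1}x=\min_{r\in\mathcal R}\Big\{|x-ru|_Y^2+\big(v^Tx+r(1-u^Tv)\big)^2\Big\},\qquad D_T(X)=(1-u^Tv)^2+|u|_Y^2. \tag{2.4}$$

*For $T=T^D$,*

$$x^TT(X)^{-1}x=\min_{r\in\mathcal R}|Vx+rw|_Y^2+(y^Tx)^2/b,\qquad D_T(X)=b\,|w|_Y^2. \tag{2.5}$$

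**Proof.** We have $T(X)=F\,\mathrm{diag}(X,1)F^T$ with $F=[W,z]$. In the two cases take $z=u$ and $z=s/\sqrt b$, and put respectively

$$J=\begin{bmatrix}I&-u\\ v^T&1-u^Tv\end{bmatrix},\qquad J=\begin{bmatrix}V&w\\ y^T/\sqrt b&0\end{bmatrix}.$$

Multiplication gives $FJ=[I,0]$. In the first case $\det J=1$. In the second, adding $s/\sqrt b$ times the last row to the first block row replaces $V$ by $I$, so $\det J=-1/\sqrt b$.

Hence $F=[I,0]J^{-1}$, and $T(X)$ is the leading $N\times N$ block of $Q^{-1}$, where $Q=J^T\mathrm{diag}(Y,1)J$ is SPD. Therefore $T(X)$ is SPD and its inverse is the Schur complement of $Q_{N+1,N+1}$ in $Q$. This means that $x^TT(X)^{-1}x$ is the minimum over $r$ of the quadratic form $Q$ at $(x,r)$, and that

$$\det T(X)=Q_{N+1,N+1}/\det Q=Q_{N+1,N+1}\det X/(\det J)^2 .$$

These are the asserted formulas. □

The choice $r=0$ gives

$$T[u,v](X)^{-1}\preceq X^{-1}+vv^T,\qquad T^D(X)^{-1}\preceq V^TX^{-1}V+yy^T/b. \tag{2.6}$$

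The trace of the first inequality appears in Lemma 5.1 of [11].

We now recall the three maps which [11] builds from $H$, $s$, $y$ and a parameter $\eta$. Put

$$\mu=\eta+(1-\eta)\frac ba,\qquad \alpha=\frac{(\eta-1)b/a}{\eta+\sqrt\mu},\qquad \hat s=s-\alpha Hy,\qquad \hat c=\hat s^TB\hat s,$$

$$\hat b=b/\sqrt\mu,\qquad \beta=-\alpha\hat b/\hat c,\qquad \hat y=y-\beta B\hat s,\qquad \hat\varrho=\eta/\sqrt\mu-\alpha\beta .$$

The direct map, defined for $\eta\ge0$, is (2.3) with

$$w=\sqrt\eta\,s/b+(1-\sqrt\eta)Hy/a. \tag{2.7}$$

The simply and the fully transformed maps are

$$T^S=T\Big[\sqrt{\eta/b}\;\hat s,\ \sqrt{\mu/(\eta b)}\;y\Big],\qquad \eta>0,\ \mu\ge0, \tag{2.8}$$

$$T^F=T\Big[\sqrt{\hat\varrho/\hat b}\;\hat s,\ \hat y\big/\sqrt{\hat\varrho\hat b}\,\Big],\qquad \eta>0,\ \mu>0. \tag{2.9}$$

By formula (2.1) and Theorems 2.1 and 2.2 of [11], these maps are well defined and take the same value at $X=H$, namely the Broyden class update of $H$ with parameter $\eta$. They generally differ at other matrices, but they share the following estimate.

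**Theorem 2.1.** *Let $T$ be $T^D$, $T^S$ or $T^F$, and let $X\succeq H$. Then $D_T(X)\le\max(1,\eta)\,q$.*

**Proof.** Since $X^{-1}\preceq B$, Lemma 2.1 gives $D_T(X)\le D_T(H)$. The latter value is common to the three maps. By (2.5) and (2.7) it equals

$$b\,|w|_B^2=\eta\frac cb+\Big(2\sqrt\eta(1-\sqrt\eta)+(1-\sqrt\eta)^2\Big)\frac ba=\eta q+(1-\eta)\frac ba .$$

It remains to use $0<b/a\le q$. □

**Lemma 2.2.** *Vector $v=\hat y/(\hat\varrho\hat b)^{1/2}$ in (2.9) satisfies*

$$|v|^2\le\frac\mu\eta\,\frac{|\hat y|^2}b,\qquad |v|\le\Big(\frac\mu\eta\,\frac{|y|^2}b\Big)^{1/2}+\Big(\big(1-\min(\eta,1/\eta)\big)\|B\|\Big)^{1/2}. \tag{2.10}$$

**Proof.** (i) Let $\xi=\alpha^2b/\hat c\ge0$. Then $\beta^2\hat c=\xi b/\mu$ and $\hat\varrho\hat b=(\eta+\xi)b/\mu$, which gives the first inequality. From $|B\hat s|^2\le\|B\|\hat c$ we also get

$$|v|\le\Big(\frac\mu\eta\,\frac{|y|^2}b\Big)^{1/2}+\Big(\frac{\xi}{\eta+\xi}\,\|B\|\Big)^{1/2}.$$

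(ii) We have $\hat s^Ty=b-\alpha a=b(1+\sqrt\mu)/(\eta+\sqrt\mu)$ and $\hat c\ge(\hat s^Ty)^2/a$. Thus

$$\xi\le\frac{(\eta-1)^2\,b/a}{(1+\sqrt\mu)^2}=\frac{(1-\eta)(\mu-\eta)}{(1+\sqrt\mu)^2}.$$

If $\eta\le1$, this yields $\xi\le1-\eta$ and $\xi/(\eta+\xi)\le1-\eta$. If $\eta\ge1$, it yields $\xi\le\eta(\eta-1)$ and $\xi/(\eta+\xi)\le1-1/\eta$. □

## 3 Updates with the preceding vectors

The second family in [11] has a parameter $\sigma\in(-1,1)$. It uses

$$\bar s=s-\sigma\sqrt{b/b_-}\,s_-,\qquad \bar y=y-\sigma\sqrt{b/b_-}\,y_-,\qquad \bar b=\bar s^Ty>0,$$

$$T^{NB}(X)=(1-\sigma^2)\frac b{\bar b^2}\,\bar s\bar s^T+\Big(I-\frac{\bar s\bar y^T}{\bar b}\Big)X\Big(I-\frac{\bar y\bar s^T}{\bar b}\Big).$$

Put $\tilde s=s/\sqrt b$ and $\tilde y=y/\sqrt b$. In the first iteration we take $\sigma_0=0$ and $\tilde s_{-1}=\tilde y_{-1}=0$. Vector $p=(b/\bar b)(\tilde s-\sigma\tilde s_-)$ satisfies $p^T\tilde y=1$, and

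$$T^{NB}=T\Big[\sqrt{1-\sigma^2}\;p,\ (\tilde y-\sigma\tilde y_-)\big/\sqrt{1-\sigma^2}\,\Big]. \tag{3.1}$$

We compare these maps with the simpler maps $U=T[p,\tilde y]$. The constant in the comparison does not depend on the number of updates.

**Theorem 3.1.** *Let $0\le i\le k$, $|\sigma_j|\le\bar\sigma<1$ for $i\le j<k$, and $|\tilde y_{i-1}|^2\le\overline G$. Let $\kappa\ge1$, $0<\gamma\le\kappa/\overline G$ and $0<\delta\le1$. Then*

$$T^{NB}_{k,i}(\gamma I)\preceq A\;U_{k,i}\big((\delta/\overline G)I\big),\qquad A=\frac{2\kappa}{\delta(1-\bar\sigma)}. \tag{3.2}$$

**Proof.** (i) Consider all sequences $z_i,\dots,z_k$ such that $z_k=x$ and each $z_j-z_{j+1}$ is a multiple of $p_j$. Put $\xi_j=\tilde y_j^Tz_{j+1}$ for $i-1\le j<k$. The vectors $u,v$ of (3.1) satisfy $1-u^Tv=\sigma p^T\tilde y_-$, and hence

$$v^Tx+r(1-u^Tv)=\big(\tilde y^Tx-\sigma\tilde y_-^T(x-ru)\big)\big/\sqrt{1-\sigma^2}.$$

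Repeated use of (2.4) now gives, with both minima over the same sequences,

$$x^TT^{NB}_{k,i}(\gamma I)^{-1}x=\min\Big\{\frac{|z_i|^2}\gamma+E\Big\},\qquad E=\sum_{j=i}^{k-1}\frac{(\xi_j-\sigma_j\xi_{j-1})^2}{1-\sigma_j^2},$$

$$x^TU_{k,i}\big((\delta/\overline G)I\big)^{-1}x=\min\Big\{\frac{\overline G}\delta|z_i|^2+\sum_{j=i}^{k-1}\xi_j^2\Big\}.$$

(ii) By convexity of the square,

$$\xi_j^2\le\frac{(\xi_j-\sigma_j\xi_{j-1})^2}{1-|\sigma_j|}+|\sigma_j|\xi_{j-1}^2\le2\,\frac{(\xi_j-\sigma_j\xi_{j-1})^2}{1-\sigma_j^2}+\bar\sigma\xi_{j-1}^2 .$$

Summation and $\xi_{i-1}^2\le\overline G|z_i|^2$ yield $(1-\bar\sigma)\sum_{j=i}^{k-1}\xi_j^2\le2E+\overline G|z_i|^2$. Since $\overline G\le\kappa/\gamma$, the second expression in braces is at most $A$ times the first. Taking minima and inverting the matrices, we obtain (3.2). □

## 4 Limited-memory methods and dominating matrices

We keep the algorithm numbers of [11]; its Algorithm 4.4 is not considered. The four methods differ only in Step 2. They stop when $g_k=0$, and in what follows we assume that this does not happen.

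**Algorithm 4.1** (direct)

*Data:* Memory size $m\ge1$ and constants $\varepsilon_1,\varepsilon_2$.

*Step 0: Start.* Take $x_0\in\mathcal R^N$ and $k=0$.

*Step 1: New point.* With a scaling factor $\gamma_k>0$ define

$$H_k=T_{k,i}(\gamma_kI),\qquad i=\max(0,k-m), \tag{4.1}$$

and find $x_{k+1}=x_k-t_kH_kg_k$ satisfying (1.1).

*Step 2: New map.* Take $\eta_k\ge0$ and let $T_k$ be the map $T^D$ built from $H_k,s_k,y_k,\eta_k$.

*Step 3: Loop.* Increase $k$ by one and return to Step 1.

**Algorithm 4.2** (simply transformed)

*Step 2:* Take $\eta_k>0$ with $\mu_k\ge0$ and let $T_k=T^S$.

**Algorithm 4.3** (fully transformed)

*Step 2:* Take $\eta_k>0$ with $\mu_k>0$ and let $T_k=T^F$.

**Algorithm 4.5** (with preceding vectors; additional data $\bar\sigma,\lambda\in(0,1)$)

*Step 2:* Take $\sigma_k$ with $|\sigma_k|\le\bar\sigma$ and $\bar b_k\ge(1-\lambda)b_k$, and let $T_k=T^{NB}$.

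The rule for $\sigma_k$ in [11] meets these two conditions. The standard scaling, used there, is $\gamma_0=1$ and $\gamma_{k+1}=b_k/|y_k|^2$. For Algorithms 4.2, 4.3 and 4.5 we write $T_k=T[u_k,v_k]$. Then (2.6) and (4.1) give

$$\|B_k\|\le1/\gamma_k+\sum_{j=\max(0,k-m)}^{k-1}|v_j|^2. \tag{4.2}$$

Fix $\Gamma>0$. For SPD matrix $Z$, let $[Z]$ be obtained by raising every eigenvalue smaller than $\Gamma$ to $\Gamma$ and keeping the eigenvectors. Thus $[Z]\succeq Z$ and $[Z]\succeq\Gamma I$.

**Lemma 4.1.** *Let $x^TZ^{-1}x\le|x|^2/\Gamma$ on a subspace of dimension at least $N-1$, and let $\|Z^{-1}\|\le C/\Gamma$ with $C\ge1$. Then $\det[Z]\le C\det Z$.*

**Proof.** By the minimax principle, at most one eigenvalue of $Z$ is smaller than $\Gamma$. That eigenvalue is at least $\Gamma/C$. □

**Lemma 4.2.** *Let $T_j$ be maps in quasi-product form and $\theta\ge1$. If $M_j\succeq\Gamma I$ and $T_j(M_j)\preceq\theta M_{j+1}$ for all $j\ge0$, then $T_{k,i}(\gamma I)\preceq\theta^{k-i}M_k$ for $0<\gamma\le\Gamma$ and $0\le i\le k$.*

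**Proof.** For $k=i$ this is $\gamma I\preceq M_i$. If it holds for $k$, then (2.1) gives $T_{k+1,i}(\gamma I)\preceq\theta^{k-i}T_k(M_k)\preceq\theta^{k+1-i}M_{k+1}$. □

The next theorem replaces an upper bound on $H_k$. It uses no convexity, and neither $m$ nor $N$ appears in its estimate.

**Theorem 4.1.** *Consider Algorithm 4.1, 4.2 or 4.3 with $\gamma_j\le\Gamma$ and $\eta_j\le\bar\eta$ for all $j$, where $\bar\eta\ge1$. Put $C_j=|s_j|^2|y_j|^2/b_j^2+\Gamma|y_j|^2/b_j$ for Algorithm 4.1 and $C_j=1+\Gamma|v_j|^2$ for the other two. Then*

$$\prod_{j=0}^{k-1}\big(\bar\eta\,C_j\,q_j\big)\ge1,\qquad k\ge1. \tag{4.3}$$

**Proof.** (i) With the maps $T_j$ produced by the given run, define

$$M_0=\Gamma I,\qquad M_{j+1}=[T_j(M_j)].$$

Lemma 4.2 with $\theta=1$ and (4.1) show that $H_j\preceq M_j$. By Theorem 2.1,

$$\det T_j(M_j)\le\bar\eta\,q_j\det M_j .$$

(ii) We check that Lemma 4.1 applies to $Z=T_j(M_j)$ with $C=C_j$. For Algorithms 4.2 and 4.3, (2.6) gives $Z^{-1}\preceq I/\Gamma+v_jv_j^T$, and we use the subspace $v_j^\perp$.

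For Algorithm 4.1, (2.6) gives $Z^{-1}\preceq V_j^TV_j/\Gamma+y_jy_j^T/b_j$. We use the subspace $y_j^\perp$, on which $V_jx=x$. Also $\|V_j\|\le|s_j||y_j|/b_j$, because complementary nonzero projections have equal norms.

(iii) Consequently $\det M_{j+1}\le\bar\eta\,C_jq_j\det M_j$. Since $\det M_k\ge\Gamma^N=\det M_0$, we obtain (4.3). □

## 5 Global convergence

We use two assumptions, with constants $\overline G>0$ and $\kappa\ge1$.

**Assumption 5.1.** *Function $f$ is convex, $f_*=\inf f$ is finite and $\nabla f$ is Lipschitz continuous with constant $\overline G$. The scaling factors satisfy $1/\overline G\le\gamma_k\le\kappa/\overline G$.*

**Assumption 5.2.** *Assumption 5.1 holds and $f(x)-\underline G|x|^2/2$ is convex, where $\underline G=\overline G/\kappa$.*

The following inequalities are standard, see [7, Section 2.1]. Assumption 5.1 implies $|y|^2\le\overline Gb$ and $|g|^2\le2\overline G(f-f_*)$. Assumption 5.2 also implies $b\ge\underline G|s|^2$ and $|g|^2\ge2\underline G(f-f_*)$.

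For uniformly convex $f$ it follows that $1/\overline G\le b/|y|^2\le1/\underline G$. To include $\gamma_0=1$, we enlarge the interval if necessary so that $\underline G\le1\le\overline G$. Thus every function admitted in [11] satisfies Assumption 5.2 with the standard scaling.

For merely convex $f$, the upper bound on $\gamma_k$ is a real restriction. It can be enforced by $\gamma_{k+1}=\min(b_k/|y_k|^2,\Gamma)$ with any fixed $\Gamma\ge1$, taking $\overline G\ge1$ and $\kappa=\Gamma\overline G$.

We measure progress by

$$\pi_k=\overline G\,\frac{f_k-f_{k+1}}{|g_k|^2},\qquad P_k=\sum_{j=0}^{k-1}\pi_j,$$

and put $\varepsilon_0=\varepsilon_1(1-\varepsilon_2)$. The arguments in the next lemma are known, cf. [2].

**Lemma 5.1.** *Let Assumption 5.1 hold. Then*

$$\pi_j\ge\varepsilon_0\overline G\,q_j/\|B_j\|,\qquad j\ge0, \tag{5.1}$$

*and for $k\ge1$*

$$\min_{j<k}|g_j|^2\le\overline G(f_0-f_*)/P_k. \tag{5.2}$$

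*If the level set $\{x:f(x)\le f_0\}$ has finite diameter $R$, then*

$$f_k-f_*\le\overline GR^2/P_k. \tag{5.3}$$

*If Assumption 5.2 holds, then*

$$f_k-f_*\le(f_0-f_*)\exp(-2P_k/\kappa). \tag{5.4}$$

**Proof.** (i) Let $h=g^THg$. Then $c=t^2h$, and (1.1) gives $b\ge(1-\varepsilon_2)th$, so that $t\ge(1-\varepsilon_2)q$. The decrease of $f$ is therefore at least $\varepsilon_1th\ge\varepsilon_0q|g|^2/\|B\|$, which is (5.1).

(ii) Summing $\pi_j|g_j|^2=\overline G(f_j-f_{j+1})$ gives (5.2).

(iii) Put $\phi_j=f_j-f_*>0$. If the diameter is $R$, convexity gives $\phi_j\le R|g_j|$, whence

$$1/\phi_{j+1}-1/\phi_j\ge(f_j-f_{j+1})/\phi_j^2\ge\pi_j/(\overline GR^2).$$

Under Assumption 5.2 we have $\phi_{j+1}/\phi_j\le1-2\pi_j/\kappa$. Summation and multiplication, respectively, give (5.3) and (5.4). □

Each theorem below gives a lower bound on $P_k$ that tends to infinity. Hence it implies $\liminf|g_k|=0$. If the level set is bounded, in particular under Assumption 5.2, it implies $f_k\to f_*$ and $\lim|g_k|=0$.

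**Lemma 5.2.** *Let Assumption 5.1 hold. Consider Algorithm 4.2 or 4.3 with $\eta_j\le\bar\eta$, and let $\bar\eta,\Omega\ge1$.*

*(a) If $|v_j|^2\le\Omega\overline G$ for all $j$, then*

$$P_k\ge\frac{\varepsilon_0\,k}{4\bar\eta\,\Omega^2m\kappa}. \tag{5.5}$$

*(b) If $|v_j|^2\le\Omega\overline G(1+q_j)$ for all $j$, then $P_k\ge\sqrt k/K$, where $K$ depends only on $\varepsilon_0,\bar\eta,\Omega,m,\kappa$.*

**Proof.** We apply Theorem 4.1 with $\Gamma=\kappa/\overline G$ and put $K_1=\bar\eta(1+\kappa\Omega)$.

(i) In case (a), (4.3) and the inequality between the arithmetic and geometric means give $\sum_{j<k}q_j\ge k/K_1$. By (4.2), $\|B_j\|\le(1+m\Omega)\overline G$. Now (5.1) gives (5.5).

(ii) In case (b), (4.3) gives

$$\sum_{j=0}^{k-1}\ln\big(K_1q_j(1+q_j)\big)\ge0. \tag{5.6}$$

Define $\omega_0=1$ and $\omega_{j+1}=\max(1,\omega_j/2,q_j)$. For $\max(0,j-m)\le i<j$ we have $q_i\le2^{m-1}\omega_j$, hence $1+q_i\le2^m\omega_j$. By (4.2) and (5.1),

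$$q_j\le K_2\pi_j\omega_j,\qquad K_2=(1+2^mm\Omega)/\varepsilon_0. \tag{5.7}$$

It follows that $\omega_{j+1}\le\omega_j\exp(K_2\pi_j)$. The increases of $\ln\omega_j$ during the first $k$ steps thus total at most $K_2P_k$. The same holds for the decreases, since $\ln\omega_k\ge0=\ln\omega_0$. Moreover, $q_j\le\omega_{j+1}\le\exp(K_2P_k)$ for $j<k$.

(iii) Put $\zeta=1/(12K_1)$. Call an index $j<k$ exceptional if $K_2\pi_j>\zeta$ or $\omega_j\ge2$. At most $K_2P_k/\zeta$ indices have the first property. For any other exceptional index, (5.7) gives $\omega_{j+1}=\omega_j/2$, so there are at most $K_2P_k/\ln2$ of these. The number $n$ of exceptional indices therefore satisfies $n\le2K_2P_k/\zeta$.

An exceptional term in (5.6) is at most $\ln(2K_1)+2K_2P_k$. For every other term, $q_j\le2\zeta$ by (5.7), so the term is at most $\ln(1/3)<-1$. Hence

$$k\le n\big(1+\ln(2K_1)+2K_2P_k\big)\le K_3(P_k+P_k^2),$$

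where $K_3\ge1$ depends only on $K_1$ and $K_2$. Considering $P_k\le1$ and $P_k>1$ separately, we get $P_k\ge\sqrt k/(2K_3)$. □

We begin with the transformed methods. Let $\bar\eta>1$ and $\eta'_k=1/\big(1+(\bar\eta-1)a_k/b_k\big)$. We distinguish three successively weaker conditions, each required for all $k$:

$$\max(1/\bar\eta,\eta'_k)\le\eta_k\le\bar\eta, \tag{5.8}$$

$$\eta'_k\le\eta_k\le\bar\eta, \tag{5.9}$$

$$\min(1/\bar\eta,\eta'_k)\le\eta_k\le\bar\eta. \tag{5.10}$$

Theorems 5.1 and 5.2 of [11] assume (5.8) together with $|\hat s_k|\le\Delta|s_k|$. Condition (5.10) admits, for suitable $\bar\eta$, every constant $\eta\in(0,1]$ with no test during the run. From $\mu/\eta=1+(1/\eta-1)b/a$ and $b/a\le q$ we obtain

$$\mu/\eta\le\bar\eta\ \text{ under (5.9)},\qquad \mu/\eta\le\bar\eta(1+q)\ \text{ under (5.10)}. \tag{5.11}$$

**Theorem 5.1.** *Let Assumption 5.1 hold and consider Algorithm 4.2, with no condition on $\hat s_k$.*

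*(a) Under (5.9), $P_k\ge\varepsilon_0k/(4\bar\eta^3m\kappa)$. Thus $f_k-f_*=O(1/k)$ if the level set is bounded, and under Assumption 5.2*

$$f_k-f_*\le(f_0-f_*)\exp\Big(-\frac{\varepsilon_0\,k}{2\bar\eta^3m\kappa^2}\Big).$$

*(b) Under (5.10), $P_k\ge\sqrt k/K$, where $K$ depends only on $\varepsilon_0,\bar\eta,m,\kappa$.*

**Proof.** By (2.8), $|v|^2=(\mu/\eta)|y|^2/b\le(\mu/\eta)\overline G$. In view of (5.11), Lemma 5.2 applies with $\Omega=\bar\eta$. The rates follow from (5.3) and (5.4). □

**Theorem 5.2.** *Let Assumption 5.1 hold and consider Algorithm 4.3, with no condition on $\hat s_k$.*

*(a) Let $|\hat y_k|\le\Delta|y_k|$ for all $k$, where $\Delta\ge1$. Under (5.9), estimate (5.5) holds with $\Omega=\bar\eta\Delta^2$. Under (5.10), $P_k\ge\sqrt k/K$, where $K$ depends only on $\varepsilon_0,\bar\eta,\Delta,m,\kappa$.*

*(b) Let (5.8) hold and $\nu=m(1-1/\bar\eta)<1$. Then, with no condition on $\hat y_k$ either, (5.5) holds with $\Omega=(1+\sqrt{\bar\eta})^2/(1-\sqrt\nu)^2$.*

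**Proof.** (i) In case (a), the first inequality in (2.10) gives $|v|^2\le(\mu/\eta)\Delta^2\overline G$. We conclude by (5.11) and Lemma 5.2.

(ii) In case (b) we show $|v_k|^2\le\Omega\overline G$ by induction. If this holds for all smaller indices, then $\|B_k\|\le(1+m\Omega)\overline G$ by (4.2). By (5.8), $1-\min(\eta_k,1/\eta_k)\le\nu/m$. The second inequality in (2.10) and (5.11) give

$$|v_k|\big/\sqrt{\overline G}\le\sqrt{\bar\eta}+\sqrt{\nu/m+\nu\Omega}\le\sqrt{\bar\eta}+1+\sqrt{\nu\Omega}=\sqrt\Omega .$$

Lemma 5.2(a) completes the proof. □

For the direct method no positive lower bound on $\eta_k$ is needed.

**Theorem 5.3.** *Let Assumption 5.2 hold and consider Algorithm 4.1 with any parameters $\eta_k\in[0,\bar\eta]$, $\bar\eta\ge1$. Then $P_k\ge\varepsilon_0k/\big(2\bar\eta(m+1)\kappa^{m+1}\big)$ and*

$$f_k-f_*\le(f_0-f_*)\exp\Big(-\frac{\varepsilon_0\,k}{\bar\eta(m+1)\kappa^{m+2}}\Big).$$

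**Proof.** We have $\|V\|^2\le|s|^2|y|^2/b^2\le\kappa$. Theorem 4.1 with $\Gamma=\kappa/\overline G$ therefore holds with $C_j\le2\kappa$, and so $\sum_{j<k}q_j\ge k/(2\bar\eta\kappa)$.

By (2.6), $\|T_j(X)^{-1}\|\le\kappa\|X^{-1}\|+\overline G$. Hence $\|B_k\|\le(1+\kappa+\dots+\kappa^m)\overline G\le(m+1)\kappa^m\overline G$. It remains to apply (5.1) and (5.4). □

Theorem 2.1 is not available for Algorithm 4.5, where the determinant factor need not be small when $q$ is. We compensate by shrinking the dominating matrix in one direction before each update.

**Theorem 5.4.** *Let Assumption 5.1 hold and consider Algorithm 4.5. Let $0<\delta\le1$, $\chi=\bar\sigma/(1-\lambda)$ and $\theta=\max(1,\chi^2e^{2\delta})$. Then*

$$P_k\ge\frac{\varepsilon_0\,\delta^3(1-\lambda)^2(1-\bar\sigma)^2}{1024\,m\,\kappa\,\theta^{m+1}}\;k. \tag{5.12}$$

**Proof.** (i) Take $\Gamma=\delta/\overline G$ and $M_0=\Gamma I$. With the maps $U_j$ of Section 3 define

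$$\tau_j=\frac{\theta-1}{\tilde y_j^TM_j\tilde y_j},\qquad M'_j=\big(M_j^{-1}+\tau_j\tilde y_j\tilde y_j^T\big)^{-1},\qquad M_{j+1}=[U_j(M'_j)].$$

Then $\det M'_j=\det M_j/\theta$, and $M_j\preceq\theta M'_j$ by the Schwarz inequality. Hence $U_j(M_j)\preceq\theta M_{j+1}$ by (2.1). Theorem 3.1 and Lemma 4.2 give $H_j\preceq A\theta^mM_j$. Setting $\psi_j=\sqrt\theta\,|\tilde s_j|_{M_j^{-1}}$ and $\psi_{-1}=0$, we obtain

$$\psi_j^2\le A\theta^{m+1}q_j. \tag{5.13}$$

(ii) From $\tilde s_j^T\tilde y_j=1$ and the Schwarz inequality, $\tau_j\le(1-1/\theta)\psi_j^2$. By (2.6),

$$M_{j+1}^{-1}\preceq U_j(M'_j)^{-1}\preceq M_j^{-1}+(1+\tau_j)\tilde y_j\tilde y_j^T. \tag{5.14}$$

Thus $|\tilde s_j|^2_{M_{j+1}^{-1}}\le1+\psi_j^2$. The definition of $p_j$ and $\bar b_j\ge(1-\lambda)b_j$ now yield

$$|p_j|_{M_j^{-1}}\le\psi_j/(1-\lambda)+\chi(1+\psi_{j-1}).$$

Since $p_j^T\tilde y_j=1$, (2.4) gives $D_{U_j}(M'_j)=|p_j|^2_{M_j^{-1}}+\tau_j$. Using $\chi\le\sqrt\theta e^{-\delta}$ and $2\le6\sqrt\theta e^{-\delta}$, we get

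$$D_{U_j}(M'_j)^{1/2}\le\chi(1+\psi_{j-1})+\frac{2\psi_j}{1-\lambda}\le\sqrt\theta\,e^{-\delta}\Big(1+\psi_{j-1}+\frac{6\psi_j}{1-\lambda}\Big). \tag{5.15}$$

(iii) By (5.14) and $|\tilde y_j|^2\le\overline G$, Lemma 4.1 applies to $U_j(M'_j)$ with $C=1+\delta(1+\tau_j)\le e^{\delta+2\psi_j}$. Together with (5.15) and $\det M'_j=\det M_j/\theta$, this gives

$$\frac12\ln\frac{\det M_{j+1}}{\det M_j}\le-\frac\delta2+\psi_j+\psi_{j-1}+\frac{6\psi_j}{1-\lambda}.$$

We sum over $j<k$ and use $\det M_k\ge\det M_0$ to obtain $\sum_{j<k}\psi_j\ge k\delta(1-\lambda)/16$. By the Schwarz inequality and (5.13),

$$\sum_{j=0}^{k-1}q_j\ge\frac{k\,\delta^2(1-\lambda)^2}{256\,A\,\theta^{m+1}}.$$

(iv) By (3.1), $|v_j|^2\le\overline G(1+\bar\sigma)/(1-\bar\sigma)$, so (4.2) gives $\|B_j\|\le2m\overline G/(1-\bar\sigma)$. Now (5.12) follows from (5.1) and the value of $A$ in (3.2). □

Under Assumption 5.2, estimates (5.12) and (5.4) bound the number of iterations needed to reach $f_k-f_*\le\varepsilon(f_0-f_*)$. The implied constants below depend only on $\varepsilon_0,\bar\sigma,\lambda$.

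- If $\bar\sigma+\lambda<1$, the choice $\delta=\min(1,\ln(1/\chi))$ gives $\theta=1$ and $O(m\kappa^2\log(1/\varepsilon))$ iterations.
- Otherwise the choice $\delta=1/m$ gives $O(m^4\chi^{2m}\kappa^2\log(1/\varepsilon))$ iterations.

The values $\lambda=1/2$, $\bar\sigma\le1/2$ favoured in [11] have $\chi\le1$, so for them the bound is polynomial in both $m$ and $\kappa$.

We do not claim that these bounds are sharp. It remains undecided whether the condition on $\hat y_k$ can be dropped when $m(1-1/\bar\eta)\ge1$, and whether Algorithm 4.4 of [11], which only approximates $H_ky_k$, converges without its safeguard.
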